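\documentclass[oneside,english,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OAP}{\mathcal{O}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\minimize}[1]{\underset{#1}{\text{\rm minimize}}\;\;}
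\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Opt}{Opt}

\begin{document}

\title[Hidden convexity beyond the dimension condition]{Hidden Convexity Beyond the Dimension Condition:\\ A Sharp Spectral Criterion for Complete Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cutting spheres method for weakly convex optimization solves a nonconvex quadratic subproblem at every iteration. The semidefinite relaxation of this subproblem is known to be exact under a dimension condition, which typically fails once the number $m$ of cuts reaches the dimension $n$.

We replace the dimension condition by a spectral one. Our main result is that a positive semidefinite matrix with nonnegative entries, unit diagonal, and second largest eigenvalue at most $1$ is completely positive. In a real-number model of computation, the proof gives an $\varepsilon$-approximate factorization in time polynomial in the order of the matrix and in $1/\varepsilon$. The threshold is sharp: if $1$ is replaced by any larger constant, then deciding complete positivity is NP-hard.

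It follows that a polytope carries a probability measure with a prescribed mean and covariance whenever the covariance satisfies an explicit linear matrix inequality. The relaxation of the subproblem is exact whenever one of its solutions satisfies this inequality. When all cuts are balls, we also bound the relaxation gap. The bound vanishes under the dimension condition and is attained for all $n<m\le 2n$.

\smallskip
\noindent Key words: Hidden convexity, QCQP, Completely positive matrices, Quadratic cuts
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the quadratically constrained quadratic program (QCQP)
\begin{equation}\label{OP}\tag{OP}
\minimize{x\in\OAP}\|x\|^2,\qquad
\OAP:=\{x\in\R^n\mid(\forall i\in\{1,\ldots,m\})\;q_i(x)\le0\},
\end{equation}
where $q_i(x)=-a_i\|x\|^2+\langle b_i,x\rangle+c_i$ with $a_i\ge0$, $b_i\in\R^n$, and $c_i\in\R$. When $a_i>0$, the $i$-th constraint removes an open ball centered at $b_i/(2a_i)$. Up to a translation, \eqref{OP} is the outer approximation problem solved at each iteration of the \emph{Cutting spheres algorithm}, which Bednarczuk, Bruccola, Pesquet, and Rutkowski \cite{BBPR} introduced for the global solution of weakly convex constrained problems.

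The semidefinite relaxation of \eqref{OP} is
\begin{equation}\label{SDP}\tag{SDP}
\minimize{x,\,X}\tr X\quad\text{s.t.}\quad
\begin{cases}
-a_i\tr X+\langle b_i,x\rangle+c_i\le0,& i\in\{1,\ldots,m\},\\
X\succeq xx^\top.
\end{cases}
\end{equation}
The two optimal values agree under the \emph{dimension condition}, which requires that $b_1,\ldots,b_m$ do not span $\R^n$, see \cite{BB} and \cite[Section 7.1]{BBPR}. One then speaks of \emph{hidden convexity}. Since cuts accumulate, the algorithm typically leaves this regime after about $n$ cuts. We ask what remains of hidden convexity afterwards.

We approach this question through complete positivity. A matrix $G$ is \emph{completely positive} if $G=FF^\top$ for some entrywise nonnegative matrix $F$. Such a matrix is \emph{doubly nonnegative}, i.e., positive semidefinite with nonnegative entries. We prove a converse under a condition on one eigenvalue (see Theorem \ref{th:main} below):
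\begin{equation}\label{eq:headline}
G\text{ doubly nonnegative},\quad G_{11}=\cdots=G_{mm}=1,\quad\lambda_2(G)\le1
\quad\Longrightarrow\quad G\text{ completely positive}.
\end{equation}
Here $\lambda_2$ denotes the second largest eigenvalue. There is no restriction on the order, the rank, or the largest eigenvalue of $G$.

\subsection{Related works}

Conditions for the exactness of semidefinite relaxations of QCQPs are given in \cite{BB,BurerYe,WKK}. For problems of the form \eqref{OP}, the usual ones limit the number or the rank of the vectors $b_i$. Enumerative methods for problems with few spherical constraints are given in \cite{BM}. The link between quadratic programs over polyhedra and completely positive matrices is developed in \cite{Burer}.

Doubly nonnegative matrices of order at most four are completely positive, and this fails from order five on \cite{BS}. Deciding complete positivity is NP-hard \cite{DG}, and open problems on this question are collected in \cite{BDS}. Known sufficient conditions include restrictions on the zero pattern or the rank \cite{BS}, diagonal dominance \cite{Kaykobad}, and the requirement that the Gram vectors of $G$ lie in a narrow circular cone \cite{SoXu}. A positive semidefinite comparison matrix is also sufficient \cite{DJL}. For a unit diagonal, this last condition says that the \emph{largest} eigenvalue is at most $2$.

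The earlier result closest to ours is due to Ball and Prodromou \cite{BP}. They show that every central section of the cube $[-1,1]^m$ carries a probability measure whose second moment matrix dominates the identity of the subspace. Their constraints are two-sided. Ours are one-sided, which is what cuts require. In our setting the mean may lie arbitrarily close to a facet, as measured in standard deviations.

The gap between \eqref{OP} and \eqref{SDP} is also related to the smallest circumradius of a polytope with $m$ facets containing the unit ball. Its order of magnitude is known \cite{Tikhomirov}. B\"or\"oczky and Wintsche \cite{BW} conjectured that products of regular simplices are optimal for $n<m\le2n$. Ivanov \cite{Ivanov} recently proved the case $m=2n$, and obtained the lower bound $\sqrt m\,\ln\frac{m}{m-n}$ for every $m>n$.

\subsection{A spectral condition for hidden convexity and contribution}

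Let $\off(K)$ be the matrix $K$ with its diagonal set to zero. Consider a polytope $\Pol=\{y\mid Uy\le d\}$, a point $x\in\Pol$, and a matrix $\Sigma\succeq0$. We deduce from \eqref{eq:headline} that, if
\begin{equation}\label{eq:LMI}
\off(U\Sigma U^\top)\preceq\Diag(d-Ux)^2,
\end{equation}
then $\Pol$ carries a probability measure with mean $x$ and covariance $\Sigma$ (Corollary \ref{cor:moment}). For fixed $x$, \eqref{eq:LMI} is a linear matrix inequality in $\Sigma$. The dimension condition corresponds to the special case $U\Sigma U^\top=0$.

This has two consequences for \eqref{OP}. First, a feasible point of \eqref{SDP} which satisfies the corresponding inequality can be replaced by a point of $\OAP$ with the same objective value (Theorem \ref{th:hidden}). Second, suppose that all cuts are balls, with centers in the ellipsoid $\{y\mid\|T^{-1}y\|\le1\}$, where $T\succ0$. Then (Theorem \ref{th:gap})
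\begin{equation}\label{eq:gapintro}
0\le\Opt\eqref{OP}-\Opt\eqref{SDP}\le\frac{2\sqrt{(m-n)_+}}{\tr T^{-1}}\,\sqrt{\Opt\eqref{OP}}.
\end{equation}
Flattening the ellipsoid recovers exactness under the dimension condition. For all $n<m\le2n$, there are instances and matrices $T$ for which the upper bound is attained.

The constant $1$ in \eqref{eq:headline} cannot be increased. For every $\eta>0$, the implication fails in order five under the hypothesis $\lambda_2(G)\le1+\eta$, and deciding complete positivity under this hypothesis is NP-hard (Theorem \ref{th:hard}).

The proof of \eqref{eq:headline} is an algorithm. We write $G$ as the second moment matrix of a pair (mean, covariance). We then split this pair into nearby pairs of the same kind, so that on average the second moments are almost unchanged while the covariance decreases. This strategy is borrowed from stochastic localization \cite{Eldan} and from random walks in discrepancy theory \cite{LM}. The new ingredients are the explicit splitting \eqref{eq:curve} and the trace inequality of Lemma \ref{lem:trace}, which makes the splitting possible up to the exact threshold.

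\subsection{Motivation}

The implemented version of the Cutting spheres algorithm looks at each iteration for a point lying both on a sphere and in a polyhedron. It does so by calling a global solver for concave minimization \cite[Sections 7.2 and 9.3]{BBPR}. To limit the cost, the number of cuts is capped, and the method may stop at this cap without a solution \cite{BBPR,Bruccola}. It is therefore of interest to know when convex computations can replace the global solver, and how much is lost when they cannot.

Our results concern this subproblem. They do not bound the number of iterations of the Cutting spheres algorithm. Complexity statements refer to exact real arithmetic, in which square roots and eigendecompositions of symmetric matrices count as elementary operations.

\subsection{Organization of the paper}
The sections are as follows.
\begin{itemize}[leftmargin=2.2cm]
\item[Section 2] We express the moment problem on a polytope in terms of complete positivity.
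\item[Section 3] We introduce admissible pairs and show how to split them.
\item[Section 4] We state the Splitting algorithm and analyze one iteration.
\item[Section 5] We bound the number of iterations and prove the main result, Theorem \ref{th:main}.
\item[Section 6] We prove hidden convexity under the spectral condition, and the bound \eqref{eq:gapintro}.
\item[Section 7] We show on products of simplices that \eqref{eq:gapintro} is sharp for $n<m\le 2n$.
\item[Section 8] We show that the threshold in \eqref{eq:headline} is sharp.
\end{itemize}

\section{Reformulating the moment problem as complete positivity}

Let $\Sym^m$ be the space of real symmetric matrices of order $m$, with the trace inner product and its norm $\|\cdot\|_F$. Eigenvalues are listed in nonincreasing order. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For a vector $v$, $\Diag(v)$ is the diagonal matrix with diagonal $v$. For a matrix $K$, $\Diag(K)$ is its diagonal part, so that $\off(K)=K-\Diag(K)$. The entrywise product is denoted by $\odot$.

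We use three standard facts. The completely positive matrices form a closed convex cone \cite{BS}. The entrywise product of two positive semidefinite matrices is positive semidefinite. Finally, for $D\succ0$, $S\succ0$, and a matrix $V$ of compatible size,
\begin{equation}\label{eq:schur}
V^\top D^{-1}V\preceq S\quad\Longleftrightarrow\quad VS^{-1}V^\top\preceq D,
\end{equation}
since both sides say that $\|D^{-1/2}VS^{-1/2}\|\le1$.

Given a polyhedron $\Pol=\{y\in\R^n\mid Uy\le d\}$, a point $x\in\R^n$, and $\Sigma\succeq0$, set
\begin{equation}\label{eq:AN}
A=\begin{bmatrix}1&0\\ d&-U\end{bmatrix},\qquad
N=\begin{bmatrix}1&x^\top\\ x&xx^\top+\Sigma\end{bmatrix}.
\end{equation}
Then
\begin{equation}\label{eq:ANA}
ANA^\top=\begin{bmatrix}1\\ d-Ux\end{bmatrix}\begin{bmatrix}1\\ d-Ux\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&U\Sigma U^\top\end{bmatrix}.
\end{equation}
The next lemma is a form of the correspondence used in \cite{Burer}.

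\begin{lemma}\label{lem:measure}
Assume that $\Pol$ is nonempty and bounded. Then $\Pol$ carries a finitely supported probability measure with mean $x$ and covariance $\Sigma$ if and only if $ANA^\top$ is completely positive.
\end{lemma}

\begin{proof}
If such a measure exists, then $ANA^\top$ is the average of $ss^\top$ over its atoms $y$, where $s=(1,d-Uy)\ge0$.

Conversely, let $ANA^\top=\sum_js_js_j^\top$ with nonzero vectors $s_j\ge0$. Each $s_j$ lies in the range of $A$, say $s_j=Aw_j$ with $w_j=(t_j,y_j)$. Thus $t_j\ge0$ and $Uy_j\le t_jd$. Since $\Pol$ is nonempty and bounded, $Uy\le0$ implies $y=0$. Hence every $t_j$ is positive and $A$ is injective. It follows that $N=\sum_jw_jw_j^\top$. The measure with mass $t_j^2$ at $y_j/t_j\in\Pol$ has the required moments.
\end{proof}

\section{About admissible pairs}

\subsection{Admissible pairs and the second eigenvalue}

\begin{definition}
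A pair $(\mu,K)\in\R^m\times\Sym^m$ is \emph{admissible} if
\[
\mu\ge0,\qquad K\succeq0,\qquad\off(K)\preceq\Diag(\mu)^2.
\]
Its \emph{moment matrix} is $G=\mu\mu^\top+K$.
\end{definition}

The last inequality in the definition is equivalent to
\begin{equation}\label{eq:KD}
K\preceq\Diag(G).
\end{equation}
Admissibility is preserved by the scaling $(\mu,K)\mapsto(R\mu,RKR)$, where $R$ is diagonal and nonnegative. It is also preserved by removing a coordinate, and by appending a coordinate with $\mu_i\ge0$ and a zero row and column in $K$.

\begin{lemma}\label{lem:adm}\
\begin{enumerate}
\item The moment matrix of an admissible pair satisfies $0\le G_{ij}\le2\mu_i\mu_j$ for $i\ne j$.
\item A matrix $G\in\Sym^m$ is the moment matrix of an admissible pair if and only if $G$ is doubly nonnegative and $\off(G)$ has at most one positive eigenvalue.
\item If $m\ge 2$ and $D=\Diag(G)\succ0$, then $\off(G)$ has at most one positive eigenvalue if and only if $\lambda_2(D^{-1/2}GD^{-1/2})\le1$.
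\end{enumerate}
\end{lemma}

\begin{proof}
The principal minors of order two of $\Diag(\mu)^2-\off(K)$ give $|K_{ij}|\le\mu_i\mu_j$ for $i\neq j$, which proves (i). Statement (iii) follows from Sylvester's law of inertia.

If $(\mu,K)$ is admissible, then $G$ is doubly nonnegative by (i), and $\off(G)\preceq\mu\mu^\top$ by \eqref{eq:KD}. This proves one implication in (ii). For the other, remove the zero rows and columns of $G$ and scale so that $\Diag(G)=I$. By the Perron--Frobenius theorem, $\lambda_1(G)$ has a unit eigenvector $v\ge0$. Set $\mu=\sqrt{\lambda_1(G)}\,v$ and $K=G-\mu\mu^\top$. All other eigenvalues of $G$ lie in $[0,1]$, so $0\preceq K\preceq I$, which is \eqref{eq:KD}.
\end{proof}

\subsection{A trace inequality}

In the rest of this section, $(\mu,K)$ is an admissible pair such that
\begin{equation}\label{eq:normal}
\Diag(G)=I\quad\text{and}\quad(\forall i)\;\;\mu_i\ge\delta,
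\end{equation}
where $\delta\in(0,1]$. Thus $0\preceq K\preceq I$. Set
\[
B=K^{1/2},\qquad M=\Diag(\mu),\qquad L=K\odot(I-K)\succeq0,\qquad W=2(M^2+L)^{-1}MB,
\]
and define a linear map $\Phi\colon\Sym^m\to\Sym^m$ by
\[
\Phi(H)=B\big((I-K)\odot(WHW^\top)\big)B.
\]
When $K$ is a projection, $L$ is the matrix which governs the derivatives of leverage scores in interior point methods \cite{LS,Vaidya}.

\begin{lemma}\label{lem:trace}
Under \eqref{eq:normal}, the following hold.
\begin{enumerate}
\item $(I-K\odot K)W=2MB$ and $\|W\|\le2/\delta$.
\item If $H\succeq0$, then $\Phi(H)\succeq0$ and $\tr\Phi(H)\le\langle K,H\rangle\le\tr H$.
\item There exists $H\succeq0$ such that
\[
\tr H=1,\qquad0\preceq H-\Phi(H)\preceq I,\qquad\langle K,H\rangle\ge\|K\|/2.
\]
It can be computed in a number of operations polynomial in $m$.
\end{enumerate}
\end{lemma}

\begin{proof}\
\begin{enumerate}
\item We have $L=\Diag(K)-K\odot K$ and $M^2+\Diag(K)=I$. Hence $M^2+L=I-K\odot K$, which gives the identity. With $\Lambda=M^{-1}LM^{-1}\succeq0$, we can write $W=2M^{-1}(I+\Lambda)^{-1}B$. The bound on $\|W\|$ follows.

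\item The matrix $\Phi(H)$ is positive semidefinite because $I-K$ and $WHW^\top$ are. Moreover,
\[
\tr\Phi(H)=\langle K,(I-K)\odot(WHW^\top)\rangle=\langle L,WHW^\top\rangle=\langle W^\top LW,H\rangle.
\]
Since $4\lambda\le(1+\lambda)^2$ for every eigenvalue $\lambda$ of $\Lambda$,
\[
W^\top LW=B\,\big(4\Lambda(I+\Lambda)^{-2}\big)\,B\preceq B^2=K\preceq I.
\]

\item Let $h_0$ be a unit eigenvector of $K$ for the eigenvalue $\|K\|$. By (ii), the linear map
\[
\widetilde\Phi(H)=\Phi(H)+\big(\tr H-\tr\Phi(H)\big)h_0h_0^\top
\]
preserves the trace and the positive semidefinite cone. Its powers are therefore bounded. Consequently, their Ces\`aro means converge to the projection onto $\ker(\mathrm{Id}-\widetilde\Phi)$ along $\operatorname{ran}(\mathrm{Id}-\widetilde\Phi)$. Let $H$ be the image of $h_0h_0^\top$ under this projection. It can be computed by Gaussian elimination.

Then $H\succeq0$, $\tr H=1$, and $H-\Phi(H)=\theta h_0h_0^\top$ with $\theta=1-\tr\Phi(H)\in[0,1]$. By (ii), $\langle K,H\rangle\ge1-\theta$. Since $H\succeq\theta h_0h_0^\top$, we also have $\langle K,H\rangle\ge\theta\|K\|$. One of these two lower bounds is at least $\|K\|/2$.\qedhere
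\end{enumerate}
\end{proof}

\subsection{Splitting an admissible pair}

Take $H$ from Lemma \ref{lem:trace}(iii), with spectral decomposition $H=\sum_{j=1}^m\pi_jh_jh_j^\top$. Thus $\pi_j\ge0$, $\sum_j\pi_j=1$, and $\|h_j\|=1$. Set $E=H-\Phi(H)$ and $\Delta_j=\Diag(Wh_j)$. For $\tau$ close to zero, define
\begin{equation}\label{eq:curve}
\begin{aligned}
D^j(\tau)&=I+\tau\Delta_j,&\qquad S^j(\tau)&=I-K+\tau^2E+B\,D^j(\tau)^{-1}B,\\
K^j(\tau)&=B\,S^j(\tau)^{-1}B,&\qquad\mu^j_i(\tau)&=\sqrt{D^j_{ii}(\tau)-K^j_{ii}(\tau)},
\end{aligned}
\end{equation}
and let $G^j(\tau)=\mu^j(\tau)\mu^j(\tau)^\top+K^j(\tau)$. The $2m$ pairs $(\mu^j(\pm\tau),K^j(\pm\tau))$ are called the \emph{children} of $(\mu,K)$ with step $\tau$. A bar denotes the average over the children with weights $\pi_j/2$. For instance,
\[
\overline G(\tau)=\sum_{j=1}^m\frac{\pi_j}{2}\big(G^j(\tau)+G^j(-\tau)\big).
\]

\begin{lemma}\label{lem:split}
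Assume \eqref{eq:normal}. Let $\tau_0=\delta^3/12$ and $0<\tau\le\tau_0/2$.
\begin{enumerate}
\item The children are well defined and admissible. Their moment matrices have positive diagonals, and $\Diag(\overline G(\tau))=I$.
\item The matrix $Y=BHB\succeq0$ satisfies $\tr Y\ge\|K\|/2$, and
\[
\|\overline G(\tau)-G\|\le4m(\tau/\tau_0)^4,\qquad
\|\overline K(\tau)-K+\tau^2Y\|\le4m(\tau/\tau_0)^4.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\tau$ be complex with $|\tau|\le\tau_0$. By Lemma \ref{lem:trace}(i), $\|\tau\Delta_j\|\le\delta^2/6$. We have $S^j-I=\tau^2E+B\big((D^j)^{-1}-I\big)B$ with $\|B\|\le1$ and $\|E\|\le1$. Neumann series then give, in turn,
\[
\|D^j(\tau)^{-1}-I\|\le\frac{\delta^2}{5},\qquad\|S^j(\tau)-I\|\le\frac{\delta^2}{4},\qquad\|K^j(\tau)-K\|\le\frac{\delta^2}{3}.
\]
Hence the radicand in \eqref{eq:curve} differs from $\mu_i^2=1-K_{ii}$ by at most $\delta^2/2\le\mu_i^2/2$. With the principal square root, all functions in \eqref{eq:curve} are holomorphic on a neighborhood of the disc $|\tau|\le\tau_0$. On this disc,
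\begin{equation}\label{eq:sup}
\|K^j(\tau)\|\le\tfrac43,\qquad\|G^j(\tau)\|\le\tfrac32m+\tfrac43\le3m.
\end{equation}

\begin{enumerate}
\item For real $\tau$ in the disc, $D^j$ and $S^j$ are positive definite, so $K^j\succeq0$. Also $\mu^j>0$. Since $I-K+\tau^2E\succeq0$, we have $B(D^j)^{-1}B\preceq S^j$. By \eqref{eq:schur}, $K^j\preceq D^j$. By the definition of $\mu^j$, $D^j=\Diag(G^j)$. This proves \eqref{eq:KD} for the children. Finally, $D^j(\tau)+D^j(-\tau)=2I$.

\item The bound on $\tr Y=\langle K,H\rangle$ is part of Lemma \ref{lem:trace}(iii). We now expand at $\tau=0$. We have
\[
S^j(\tau)=I-\tau B\Delta_jB+\tau^2(E+B\Delta_j^2B)+O(\tau^3).
\]
Since $\Phi(h_jh_j^\top)=B\Delta_j(I-K)\Delta_jB=B\Delta_j^2B-(B\Delta_jB)^2$, it follows that
\[
S^j(\tau)^{-1}=I+\tau B\Delta_jB-\tau^2\big(E+\Phi(h_jh_j^\top)\big)+O(\tau^3).
\]
Set $Y^j=B\big(E+\Phi(h_jh_j^\top)\big)B$ and $v^j=Bh_j$. Then
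\begin{equation}\label{eq:Kexp}
K^j(\tau)=K+\tau K\Delta_jK-\tau^2Y^j+O(\tau^3).
\end{equation}
Because $E+\Phi(H)=H$,
\begin{equation}\label{eq:balance}
\sum_j\pi_jY^j=Y=\sum_j\pi_jv^j(v^j)^\top.
\end{equation}

The diagonal of $\Delta_j-K\Delta_jK$ is the vector $(I-K\odot K)Wh_j$, which equals $2Mv^j$ by Lemma \ref{lem:trace}(i). Therefore $\mu_i^j(\tau)^2=\mu_i^2+2\tau\mu_iv^j_i+\tau^2Y^j_{ii}+O(\tau^3)$, and
\[
\mu^j(\tau)=\mu+\tau v^j+\tau^2\zeta^j+O(\tau^3),\qquad\zeta^j_i=\frac{Y^j_{ii}-(v^j_i)^2}{2\mu_i}.
\]
By \eqref{eq:balance}, $\sum_j\pi_j\zeta^j=0$. So the coefficient of $\tau^2$ in $\sum_j\pi_j\mu^j(\tau)\mu^j(\tau)^\top$ is $Y$. By \eqref{eq:Kexp} and \eqref{eq:balance}, the coefficient of $\tau^2$ in $\overline K$ is $-Y$. The coefficient of $\tau^2$ in $\overline G$ is thus zero.

The functions $\overline G$ and $\overline K$ are even. By \eqref{eq:sup} and Cauchy's estimates, their Taylor coefficients of order $\ell$ have norm at most $3m\tau_0^{-\ell}$. For $0<\tau\le\tau_0/2$, the terms of order at least four contribute at most $3m\sum_{\ell\ge2}(\tau/\tau_0)^{2\ell}\le4m(\tau/\tau_0)^4$.\qedhere
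\end{enumerate}
\end{proof}

\section{Splitting algorithm}

An admissible pair is called \emph{normalized} if $\tr G=1$. A nonzero pair is normalized by passing to $(\mu/\sqrt{\tr G},K/\tr G)$. An index $i$ is \emph{active} if $G_{ii}>0$.

The input of the algorithm is a normalized admissible pair, a matrix $C\in\Sym^m$ with $\|C\|\le1$, and an accuracy $\varepsilon\in(0,1)$. Its parameters are
\[
\beta=\frac{\varepsilon}{7},\qquad\delta=\frac{\beta}{m},\qquad\tau_0=\frac{\delta^3}{12},\qquad\tau=\frac{\beta\delta\tau_0^2}{6\sqrt m},\qquad\kappa=\frac{(\beta\delta\tau)^2}{4},
\]
and it is driven by the potential
\[
\Psi(\mu,K)=\langle C,\mu\mu^\top+K\rangle+\beta\tr K.
\]
There are two types of iterations. Each of them produces a finite list of candidates.
\begin{itemize}
\item A \emph{deletion iteration} at an active index $i$ has two candidates. The first is $(\sqrt{G_{ii}}\,e_i,0)$, where $e_i$ is the $i$-th coordinate vector. The second is obtained from $(\mu,K)$ by setting $\mu_i$ and the $i$-th row and column of $K$ to zero.
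\item A \emph{splitting iteration} works on the active indices only. Let $D=\Diag(G)$ on these indices. We form the children, with step $\tau$, of $(D^{-1/2}\mu,D^{-1/2}KD^{-1/2})$. The candidates are these children, scaled back by $D^{1/2}$ and padded with zeros.
\end{itemize}

\begin{algorithm}[H]
\caption{Splitting algorithm}\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE a normalized admissible pair $(\mu,K)$, $C\in\Sym^m$ with $\|C\|\le1$, $\varepsilon\in(0,1)$.
\WHILE{$\tr K>\beta$}
\IF{some active index $i$ has $\mu_i<\delta$}
\STATE Form the candidates of a deletion iteration at $i$.
\ELSE
\STATE Form the candidates of a splitting iteration.
\ENDIF
\STATE Normalize the nonzero candidates, and replace $(\mu,K)$ by one with the smallest $\Psi$.
\ENDWHILE
\RETURN $s=\mu/\|\mu\|$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Algorithm \ref{alg:split} is well defined, and all its iterates are normalized admissible pairs. Moreover,
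\begin{enumerate}
\item a deletion iteration increases $\Psi$ by at most $4\delta$;
\item a splitting iteration decreases $\Psi$ by at least $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalizing a pair divides its potential by the trace of its moment matrix. Suppose that nonnegative weights are given to the candidates, so that the weighted sum of these traces is $1$. Then the potential of the best normalized candidate is at most the weighted sum of the potentials before normalization. We bound this sum in both cases.
\begin{enumerate}
\item Both candidates are admissible. Give each of them the weight $1$. Their moment matrices add up to $G-e_ig^\top-ge_i^\top$, where $g_i=0$ and $g_j=G_{ij}$ for $j\ne i$. This sum has trace $1$. By Lemma \ref{lem:adm}(i), $\|g\|\le2\mu_i\|\mu\|\le2\delta$. The traces of the second components of the candidates add up to at most $\tr K$. Hence the sum of the potentials is at most $\Psi(\mu,K)+2\|g\|\le\Psi(\mu,K)+4\delta$.

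\item On the active indices, $\delta^2\le\mu_i^2\le D_{ii}\le1$. The scaled pair therefore satisfies \eqref{eq:normal}, and Lemma \ref{lem:split} applies to it. The candidates are admissible. With the weights $\pi_j/2$, the average trace of their moment matrices is $\tr D=1$.

For symmetric matrices $R$ and $C'$ with $\|C'\|\le1$,
\[
|\langle C',D^{1/2}RD^{1/2}\rangle|\le\|C'D^{1/2}\|_F\,\|D^{1/2}R\|_F\le\|R\|.
\]
We apply this to the two error terms of Lemma \ref{lem:split}(ii), with $C'$ equal to the active block of $C$ and to $I$. The average potential of the candidates is then at most
\[
\Psi(\mu,K)-\beta\tau^2\langle D,Y\rangle+8m(\tau/\tau_0)^4.
\]
Let $\widetilde K=D^{-1/2}KD^{-1/2}$. We have $\|\widetilde K\|\ge\langle D,\widetilde K\rangle=\tr K>\beta$. Thus $\langle D,Y\rangle\ge\delta^2\tr Y\ge\delta^2\beta/2$, and $\beta\tau^2\langle D,Y\rangle\ge2\kappa$. By the choice of $\tau$, $8m(\tau/\tau_0)^4=\frac29(\beta\delta\tau)^2\le\kappa$.
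\end{enumerate}
Finally, when the loop ends, $\|\mu\|^2=1-\tr K\ge1-\beta>0$, so $s$ is defined.
\end{proof}

\section{Convergence of the Splitting algorithm}

\begin{proposition}\label{prop:round}
Let $G$ be the moment matrix of the input pair. Algorithm \ref{alg:split} stops after $O(m^{17}\varepsilon^{-20})$ iterations, each of which takes a number of operations polynomial in $m$. It returns a unit vector $s\ge0$ such that
\[
s^\top Cs\le\langle C,G\rangle+\varepsilon.
\]
\end{proposition}

\begin{proof}
A splitting iteration does not change the set of active indices. A deletion iteration either shrinks this set, or yields $K=0$ and ends the loop. So there are at most $m$ deletion iterations, and together they increase $\Psi$ by at most $4m\delta=4\beta$.

Initially $\Psi\le\langle C,G\rangle+\beta\le1+\beta$, and $\Psi\ge-1$ on all normalized pairs. By Lemma \ref{lem:step}, the number of splitting iterations is at most $(2+5\beta)/\kappa=O(m^{17}\varepsilon^{-20})$.

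Let $(\mu',K')$ be the last pair and $G'$ its moment matrix. Then $\langle C,G'\rangle\le\Psi(\mu',K')\le\langle C,G\rangle+5\beta$. Since $ss^\top-G'=(\tr K')ss^\top-K'$ and $\tr K'\le\beta$, we obtain $s^\top Cs\le\langle C,G'\rangle+2\beta\le\langle C,G\rangle+\varepsilon$.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{th:main}
Let $G\in\Sym^m$ be doubly nonnegative, and suppose that $\off(G)$ has at most one positive eigenvalue. If $G$ has unit diagonal, this means that $\lambda_2(G)\le1$. Then
\begin{enumerate}
\item $G$ is completely positive;
\item for every $\varepsilon\in(0,1)$, an entrywise nonnegative matrix $F$ with $\|G-FF^\top\|_F\le\varepsilon\tr G$ can be computed deterministically, in a number of operations polynomial in $m$ and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since the completely positive cone is closed, it suffices to prove (ii). We may assume that $\tr G=1$. The proof of Lemma \ref{lem:adm} constructs an admissible pair with moment matrix $G$.

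We use Blackwell's averaging argument \cite{Blackwell}. Set $R_0=0$. Given $R_k$, run Algorithm \ref{alg:split} on the above pair with accuracy $\varepsilon/2$ and $C=R_k/\|R_k\|_F$, or $C=0$ if $R_k=0$. Call the output $s_{k+1}$ and set $R_{k+1}=R_k+s_{k+1}s_{k+1}^\top-G$. Since $\|s_{k+1}s_{k+1}^\top-G\|_F^2\le2$, Proposition \ref{prop:round} gives
\[
\|R_{k+1}\|_F^2\le\|R_k\|_F^2+\varepsilon\|R_k\|_F+2\le\big(\|R_k\|_F+\varepsilon/2\big)^2+2.
\]
By induction, $\|R_k\|_F\le\varepsilon k/2+\sqrt{2k}$. Take $k=\lceil8/\varepsilon^2\rceil$ and $F=k^{-1/2}[s_1,\ldots,s_k]$. Then $\|FF^\top-G\|_F=\|R_k\|_F/k\le\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:moment}
Let $\Pol=\{y\in\R^n\mid Uy\le d\}$ be bounded, let $x\in\Pol$, and let $\Sigma\succeq0$ satisfy \eqref{eq:LMI}. Then $\Pol$ carries a finitely supported probability measure with mean $x$ and covariance $\Sigma$. In particular, for every quadratic function $q$ with Hessian $2Q$, convex or not, there exists $y\in\Pol$ such that
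\[
q(y)=q(x)+\langle Q,\Sigma\rangle.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:ANA} and \eqref{eq:LMI}, $ANA^\top$ is the moment matrix of an admissible pair. It is completely positive by Lemma \ref{lem:adm}(ii) and Theorem \ref{th:main}, and Lemma \ref{lem:measure} provides the measure. The mean of $q$ under this measure is $q(x)+\langle Q,\Sigma\rangle$. It belongs to the interval $q(\Pol)$.
\end{proof}

\begin{example}
Let $y_1,\ldots,y_m$ be points of a Euclidean space, and let $G_{ij}=\|y_i-y_j\|^2$ for $i\ne j$. If $\sum_iv_i=0$, then $v^\top\off(G)v=-2\|\sum_iv_iy_i\|^2\le0$. So $\off(G)$ has at most one positive eigenvalue. By Theorem \ref{th:main}, every choice of the diagonal which makes $G$ positive semidefinite also makes it completely positive.
\end{example}

\section{Hidden convexity beyond the dimension condition}

\subsection{Hidden convexity under the spectral condition}

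Let $(x,X)$ be feasible for \eqref{SDP}, and set $\Sigma=X-xx^\top$. Define $\mu\in\R^m_+$ and $K\succeq0$ by
\[
\mu_i=a_i\tr X-\langle b_i,x\rangle-c_i,\qquad K_{ij}=b_i^\top\Sigma b_j.
\]

\begin{condition}[Spectral condition]\label{cond:spectral}
The feasible point $(x,X)$ satisfies $\off(K)\preceq\Diag(\mu)^2$.
\end{condition}

\begin{theorem}\label{th:hidden}
Let $(x,X)$ be feasible for \eqref{SDP} and satisfy Condition \ref{cond:spectral}.
\begin{enumerate}
\item There exists $y\in\OAP$ with $\|y\|^2=\tr X$. In particular, if $(x,X)$ solves \eqref{SDP}, then $y$ solves \eqref{OP} and $\Opt\eqref{OP}=\Opt\eqref{SDP}$.
\item Given $(x,X)$ and $\varepsilon\in(0,1)$, a point $y$ such that
\[
\|y\|^2=\tr X\qquad\text{and}\qquad(\forall i)\;\;q_i(y)\le\varepsilon\|b_i\|\,\|y\|
\]
can be computed deterministically, in a number of operations polynomial in $m$, $n$, and $1/\varepsilon$.
\end{enumerate}
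\end{theorem}

\begin{proof}
Let $\alpha=\tr X$. As observed in \cite[Section 7.2]{BBPR}, the cuts are affine on the sphere $\|y\|^2=\alpha$. On this sphere, $\OAP$ coincides with the polyhedron
\[
\Pol=\{y\mid(\forall i)\;\langle b_i,y\rangle\le a_i\alpha-c_i\}.
\]
We have $x\in\Pol$ and $\|x\|^2\le\alpha$, and Condition \ref{cond:spectral} is \eqref{eq:LMI} for $\Pol$.
\begin{enumerate}
\item If $\Pol$ is unbounded, it meets the sphere by convexity. If it is bounded, apply Corollary \ref{cor:moment} to $q=\|\cdot\|^2$.

\item If $\|x\|^2=\alpha$, return $x$. Otherwise, rescale the space so that $\alpha=1$ and $\|x\|<1$. Discard the inequalities of $\Pol$ which hold on the whole unit ball, and scale the others to have unit normals. We obtain a system $Uy\le d$ with $|d_i|\le1$, for which \eqref{eq:LMI} still holds. We need a unit vector $y$ with $Uy\le d+\varepsilon\one$.

Let $\xi=\varepsilon/8$, and let $A$ and $N$ be as in \eqref{eq:AN}. We first find a unit vector $w=(t,u)\in\R\times\R^n$ such that
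\begin{equation}\label{eq:w}
Aw\ge-\xi\one,\qquad t^2-\|u\|^2\le\xi.
\end{equation}
If some unit vector $w$ has $\|Aw\|\le\xi$, then $|t|\le\xi$ and \eqref{eq:w} holds. Otherwise, $A$ is injective and its pseudoinverse satisfies $\|A^+\|\le1/\xi$. In this case, set $J=\Diag(1,-1,\ldots,-1)$, $G=ANA^\top$, and
\[
C=(A^+)^\top(J-\xi I)A^++2\xi^{-2}(I-AA^+).
\]
Then $\|C\|\le4\xi^{-2}$, $1\le\tr G\le4m+2$, and $\langle C,G\rangle=\langle J-\xi I,N\rangle=-2\xi$. Run Algorithm \ref{alg:split} on the normalization of the pair in \eqref{eq:ANA}, with the matrix $\xi^2C/4$ and the accuracy $\xi^3/(16m+8)$. By Proposition \ref{prop:round}, it returns $s\ge0$ with $s^\top Cs<0$. For $w=A^+s$, this reads
\[
w^\top(J-\xi I)w+2\xi^{-2}\|s-Aw\|^2<0.
\]
Hence $w\ne0$. After scaling $s$ so that $\|w\|=1$, we get $w^\top Jw<\xi$ and $\|s-Aw\|\le\xi$. This gives \eqref{eq:w}.

By \eqref{eq:w}, $t\ge-\xi$ and $\|u\|\ge1/2$. If $t>\|u\|$, then $t-\|u\|\le\xi$, because $t+\|u\|\ge1$. So the projection $t'$ of $t$ onto $[0,\|u\|]$ satisfies $|t-t'|\le\xi$, and $Uu\le t'd+2\xi\one$. Since $\|x\|<1$, there exists $\theta\ge0$ with $\|u+\theta x\|=t'+\theta$. It is a root of a quadratic equation. From $t'+\theta\ge\|u\|-\theta$ we deduce $t'+\theta\ge1/4$. The unit vector $y=(u+\theta x)/(t'+\theta)$ then satisfies $Uy\le d+8\xi\one$.\qedhere
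\end{enumerate}
\end{proof}

\begin{remark}
Under the dimension condition, take a unit vector $e$ orthogonal to all $b_i$. Replacing $\Sigma$ by $(\tr\Sigma)ee^\top$ preserves feasibility and the objective value, and gives $K=0$. Thus Theorem \ref{th:hidden} contains the exactness of \eqref{SDP} under the dimension condition. Condition \ref{cond:spectral} itself limits neither the number nor the rank of the vectors $b_i$. For a given point $x$ and a given level $\tr X$, finding $\Sigma$ which satisfies it is a semidefinite feasibility problem.
\end{remark}

\subsection{The relaxation gap}\label{sec:gap}

In this subsection, all $a_i$ are positive. Let $\omega_i=b_i/(2a_i)$ be the centers of the cuts, and let $\Omega$ be the matrix with rows $\omega_i^\top$. Define $\gamma\ge0$ by the semidefinite program
\begin{equation}\label{eq:gamma}
\gamma^2=\min\big\{\lambda_1\big(\off(\Omega Z\Omega^\top)\big)\;\big|\;Z\succeq0,\ \tr Z=1\big\}.
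\end{equation}
The minimum is nonnegative, since $\off(\cdot)$ has trace zero. It is zero under the dimension condition.

\begin{lemma}\label{lem:gamma}
Let $T\succ0$ satisfy $\|T^{-1}\omega_i\|\le1$ for every $i$. Then
\[
\gamma\le\frac{\sqrt{(m-n)_+}}{\tr T^{-1}}.
\]
\end{lemma}

\begin{proof}
We may assume that $\gamma>0$. Let $\rho>0$. The function
\[
\Sigma\mapsto\ln\det\Sigma-\rho\tr\Sigma-\sum_{i=1}^m\ln(1+\omega_i^\top\Sigma\omega_i)
\]
attains its maximum on the positive definite cone, because its upper level sets are compact. (Functions of this type define robust estimators of scatter \cite{KT}.) At a maximizer,
\begin{equation}\label{eq:stat}
\Sigma^{-1}=\rho I+\sum_{i=1}^mp_i\omega_i\omega_i^\top,\qquad p_i=\frac1{1+\omega_i^\top\Sigma\omega_i}.
\end{equation}
Thus $\Omega^\top\Diag(p)\Omega\preceq\Sigma^{-1}$. By \eqref{eq:schur},
\[
\Omega\Sigma\Omega^\top\preceq\Diag(p)^{-1}=I+\Diag(\Omega\Sigma\Omega^\top).
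\]
Taking $Z=\Sigma/\tr\Sigma$ in \eqref{eq:gamma} shows that $\tr\Sigma\le\gamma^{-2}$.

Multiplying \eqref{eq:stat} by $\Sigma$ and taking traces gives $n=\rho\tr\Sigma+\sum_i(1-p_i)$. Hence $\sum_ip_i\le m-n+\rho\gamma^{-2}$. By the Cauchy--Schwarz inequality and \eqref{eq:stat},
\[
(\tr T^{-1})^2\le\tr\Sigma\cdot\tr(T^{-1}\Sigma^{-1}T^{-1})\le\gamma^{-2}\big(\rho\tr T^{-2}+m-n+\rho\gamma^{-2}\big).
\]
It remains to let $\rho\to0$.
\end{proof}

\begin{theorem}\label{th:gap}
Assume that $a_i>0$ for every $i$, and let $v=\Opt\eqref{SDP}$.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:gap}
\sqrt v\le\sqrt{\Opt\eqref{OP}}\le\gamma+\sqrt{\gamma^2+v}.
\end{equation}
Consequently, \eqref{eq:gapintro} holds for every $T\succ0$ such that $\|T^{-1}\omega_i\|\le1$ for all $i$.
\item Let $\varepsilon\in(0,1)$ and $\gamma_\varepsilon=\gamma+\varepsilon\max_i\|\omega_i\|$. Given solutions of \eqref{SDP} and \eqref{eq:gamma}, a point of $\OAP$ with norm $\gamma_\varepsilon+\sqrt{\gamma_\varepsilon^2+v}$ can be computed in a number of operations polynomial in $m$, $n$, and $1/\varepsilon$.
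\end{enumerate}
\end{theorem}

\begin{proof}
Dividing $q_i$ by $a_i$, we may assume that $a_i=1$ and $b_i=2\omega_i$. Problem \eqref{SDP} is feasible and has compact lower level sets, so it has a solution $(x,X)$. Let $Z$ solve \eqref{eq:gamma}. For $t\ge\sqrt v$, set
\[
X_t=xx^\top+(t^2-\|x\|^2)Z.
\]
Then $\tr X_t=t^2$, and $(x,X_t)$ is feasible for \eqref{SDP}. The associated $\mu$ and $K$ satisfy
\begin{equation}\label{eq:Xt}
(\forall i)\;\;\mu_i\ge t^2-v,\qquad\off(K)=4(t^2-\|x\|^2)\off(\Omega Z\Omega^\top)\preceq(2\gamma t)^2I.
\end{equation}
\begin{enumerate}
\item The first inequality in \eqref{eq:gap} holds because \eqref{SDP} is a relaxation. Take $t=\gamma+\sqrt{\gamma^2+v}$, so that $t^2-v=2\gamma t$. By \eqref{eq:Xt}, $(x,X_t)$ satisfies Condition \ref{cond:spectral}. Theorem \ref{th:hidden}(i) gives a point of $\OAP$ with norm $t$, which proves \eqref{eq:gap}. The polynomial $r^2-2\gamma r-v$ is nonpositive on $[0,t]$. Hence $\Opt\eqref{OP}-v\le2\gamma\sqrt{\Opt\eqref{OP}}$, and \eqref{eq:gapintro} follows from Lemma \ref{lem:gamma}.

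\item Take $t=\gamma_\varepsilon+\sqrt{\gamma_\varepsilon^2+v}$, so that $t^2-v=2\gamma_\varepsilon t$. Replace each $q_i$ by $q_i+\varepsilon t\|b_i\|$. The slacks of $(x,X_t)$ remain at least $2\gamma t$, so Condition \ref{cond:spectral} holds for the modified cuts. Theorem \ref{th:hidden}(ii), applied to these cuts, gives $y$ with $\|y\|=t$ and $q_i(y)\le0$ for every $i$.\qedhere
\end{enumerate}
\end{proof}

\section{First example: products of simplices}

Consider a product of $k$ simplices of positive dimensions, and an interior point with barycentric coordinates $\mu^1,\ldots,\mu^k$. Rounding each factor independently to a vertex gives the pair
\[
\mu=(\mu^1,\ldots,\mu^k),\qquad K=\bigoplus_{\ell=1}^k\big(\Diag(\mu^\ell)-\mu^\ell(\mu^\ell)^\top\big).
\]
It is admissible, since $\Diag(\mu)^2-\off(K)=\bigoplus_\ell\mu^\ell(\mu^\ell)^\top$. In this sense, Corollary \ref{cor:moment} extends independent rounding to arbitrary polytopes. After scaling to unit diagonal, the moment matrix has $\lambda_1=k$ and $\lambda_2=1$, so it lies exactly on the threshold of Theorem \ref{th:main}. The same polytopes show that the bounds of Section \ref{sec:gap} are attained.

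\begin{proposition}\label{prop:sharp}
Let $n<m\le2n$ and $v>0$. There exist an instance of \eqref{OP} with $m$ balls and $\Opt\eqref{SDP}=v$, and a matrix $T$ as in Lemma \ref{lem:gamma}, for which the upper bounds in Lemma \ref{lem:gamma}, \eqref{eq:gap}, and \eqref{eq:gapintro} are equalities.
\end{proposition}

\begin{proof}
Let $k=m-n$. Write $\R^n$ as an orthogonal sum of subspaces $V_1,\ldots,V_k$ of dimensions $n_\ell\ge1$. In the unit sphere of each $V_\ell$, take the $n_\ell+1$ vertices of a regular simplex. This gives $m$ unit vectors $u_i$. Let $T$ act on $V_\ell$ as multiplication by $n_\ell$, and set
\[
\omega_i=Tu_i,\qquad q_i(x)=-\|x\|^2+2\langle\omega_i,x\rangle+v.
\]
Then $\tr T^{-1}=k$, and Lemma \ref{lem:gamma} reads $\gamma\le k^{-1/2}$.

The centers lying in $V_\ell$ form a regular simplex with inradius $1$. Every $x$ has a component of norm at least $\|x\|/\sqrt k$ in some $V_\ell$. Therefore
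\begin{equation}\label{eq:cover}
(\forall x\in\R^n)\quad\max_i\,\langle\omega_i,x\rangle\ge\|x\|/\sqrt k.
\end{equation}
It follows that every feasible point of \eqref{SDP} has $\tr X\ge v$. The point $(0,(v/n)I)$ attains this value. It also follows that every $x\in\OAP$ satisfies $\|x\|^2\ge2\|x\|/\sqrt k+v$. Hence $\sqrt{\Opt\eqref{OP}}\ge k^{-1/2}+\sqrt{k^{-1}+v}$, which forces all three equalities.
\end{proof}

The geometric form of the bound is as follows.

\begin{corollary}\label{cor:ellipsoid}
Suppose that a polytope in $\R^n$ with $m$ facets contains the unit ball and is contained in an ellipsoid, with any center, whose semi-axes are $t_1,\ldots,t_n$. Then
\[
\frac1{t_1}+\cdots+\frac1{t_n}\le\sqrt{m-n}.
\]
Equality is possible whenever $n<m\le2n$.
\end{corollary}

\begin{proof}
Write the polytope as $\Pol=\{y\mid(\forall i)\;\langle u_i,y\rangle\le1\}$ with $\|u_i\|\le1$. The ellipsoid is a translate of the image of the unit ball under some $T\succ0$ with eigenvalues $t_1,\ldots,t_n$. Set $\omega_i=Tu_i$, and let $\gamma$ and $Z$ be given by \eqref{eq:gamma}. The polytope $T^{-1}\Pol=\{y\mid\Omega y\le\one\}$ lies in a ball of radius $1$.

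For every $\gamma'>\gamma$, Corollary \ref{cor:moment} gives a measure on $T^{-1}\Pol$ with mean zero and covariance $Z/\gamma'^2$. The covariance of a measure on a ball of radius $1$ has trace at most $1$. Hence $\gamma\ge1$, and Lemma \ref{lem:gamma} gives the inequality. For equality, take $u_i$ and $T$ from the proof of Proposition \ref{prop:sharp}. By \eqref{eq:cover}, $\Pol$ lies in the image of the unit ball under $\sqrt k\,T$, and $\tr\big((\sqrt k\,T)^{-1}\big)=\sqrt k$.
\end{proof}

\begin{remark}
When the ellipsoid is a ball, Corollary \ref{cor:ellipsoid} bounds its radius from below by $n/\sqrt{m-n}$. This contains the bound $\sqrt n$ of \cite{Ivanov} for $m=2n$, and it equals the value conjectured in \cite{BW} when $m-n$ divides $n$. It does not settle the other cases of that conjecture. When $m$ is much larger than $n$, the logarithmic estimates in \cite{Tikhomirov} are stronger.
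\end{remark}

\section{Second example: subset sum above the threshold}

\begin{theorem}\label{th:hard}
Fix a rational number $\eta>0$. Let $\mathcal G_\eta$ be the class of rational doubly nonnegative matrices $G$ such that $D=\Diag(G)\succ0$ and $\lambda_2(D^{-1/2}GD^{-1/2})\le1+\eta$.
\begin{enumerate}
\item Deciding whether a matrix in $\mathcal G_\eta$ is completely positive is NP-hard.
\item The class $\mathcal G_\eta$ contains a matrix of order five which is not completely positive.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We reduce from the subset sum problem, which is NP-hard \cite{Karp}. Given positive integers $\nu,\nu_3,\ldots,\nu_n$, it asks whether $\sum_{j\in S}\nu_j=\nu$ for some $S\subset\{3,\ldots,n\}$. For $y\in\R^n$, set
\[
\ell(y)=\frac{\sum_{j\ge3}\nu_jy_j-\nu}{2\big(\nu+\sum_{j\ge3}\nu_j\big)},\qquad s_\pm(y)=2-y_1-y_2\pm\ell(y).
\]
Let $s(y)\in\R^{2n+2}$ list the affine functions $y_j$, $1-y_j$ ($1\le j\le n$), $s_+$, and $s_-$. Let $\Pol=\{y\mid s(y)\ge0\}$. Note that $|\ell|\le1/2$ on $[0,1]^n$. At a binary point with $y_1y_2=0$, we have $s_\pm\ge1/2$, so the point lies in $\Pol$. At a binary point with $y_1=y_2=1$, we have $|s_\pm|\le1/2$, and the point lies in $\Pol$ if and only if $\ell(y)=0$.

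Let $p=\min\{1/(2n),\eta/5\}\le1/4$. Let $\chi$ have independent Bernoulli coordinates with parameter $p$, and set
\[
G=\Ex\big[s(\chi)s(\chi)^\top\big].
\]
This rational matrix is positive semidefinite, has a positive diagonal, and can be computed in polynomial time.

\emph{The entries of $G$ are nonnegative.} Conditionally on the value of any one coordinate, the event $\chi_1=\chi_2=1$ has probability at most $p$. The conditional mean of $s_\pm$ is thus at least $(1-p)/2-p/2\ge0$. Similarly, $\Ex[s_+s_-]\ge(1-p^2)/4-p^2/4\ge0$. The other entries are means of nonnegative functions.

\emph{The matrix $G$ belongs to $\mathcal G_\eta$.} The matrix $D^{-1/2}GD^{-1/2}$ is the sum of a matrix of rank one and $VV^\top$, where the row of $V$ associated with an affine function $f$ is $\sqrt{p(1-p)}\,\nabla f/\sqrt{\Ex f^2}$. The rows for $y_j$ and $1-y_j$ are $\sqrt{1-p}\,e_j$ and $-\sqrt p\,e_j$. Denoting the last two rows by $v_\pm$, we get
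\[
V^\top V=I+v_+v_+^\top+v_-v_-^\top.
\]
Since $\Ex s_\pm\ge1$ and $\|\nabla s_\pm\|^2\le9/4$, we have $\|v_\pm\|^2\le9p/4$. By interlacing,
\[
\lambda_2(D^{-1/2}GD^{-1/2})\le\|V^\top V\|\le1+5p\le1+\eta.
\]

\emph{Complete positivity of $G$.} The constant function $1$ is the sum of $y_1$ and $1-y_1$. So $G$ is completely positive if and only if the second moment matrix of $(1,s(\chi))$ is. By Lemma \ref{lem:measure}, this holds if and only if $\Pol$ carries a finitely supported probability measure with
\[
\Ex y_j=\Ex y_j^2=p,\qquad\Ex y_iy_j=p^2\quad(i\ne j).
\]
Such a measure is supported on binary points, because $\Ex y_j(1-y_j)=0$. It has an atom with $y_1=y_2=1$, because $\Ex y_1y_2>0$. This atom solves the subset sum instance.

Conversely, let $S$ be a solution, and let $S'=S\cup\{1,2\}$. Give the mass $p^2$ to the indicator vector of $S'$, and to $e_i+e_j$ for each pair $\{i,j\}\not\subset S'$ with $i\neq j$. Each coordinate equals $1$ on at most $n-1$ of these atoms, and $(n-1)p^2\le p$. We can therefore add masses at $e_1,\ldots,e_n$ so that $\Ex y_j=p$ for all $j$. The total mass is then at most $np\le1$, and we place the remainder at the origin. This measure is carried by $\Pol$ and has the required moments.

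(ii) Use the same construction with $n=2$ and $\ell=-1/2$, and omit $s_-$. The estimates above still apply. The point $(1,1)$ violates $s_+\ge0$, so the resulting matrix of order five is not completely positive.
\end{proof}

\section{Conclusions}

By Theorems \ref{th:main} and \ref{th:hard}, the value $\lambda_2=1$ is an exact threshold for doubly nonnegative matrices scaled to unit diagonal. Up to this value, they are all completely positive. Under any larger bound on $\lambda_2$, complete positivity is NP-hard to decide. For the subproblem of the Cutting spheres algorithm, this yields hidden convexity under Condition \ref{cond:spectral}. When the cuts are balls, it also yields a bound on the relaxation gap which is attained for all $n<m\le2n$.

The iteration bound in Proposition \ref{prop:round} is polynomial but far too large for practical use. It remains open whether the dependence on $1/\varepsilon$ can be made logarithmic. The sharp form of \eqref{eq:gapintro} for $m>2n$ is also left open.

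\end{document}
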